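\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,geometry,hyperref}
\setlist[enumerate]{label=\textnormal{(\roman*)}}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{asume}[teo]{Assumption}
\newtheorem{defi}[teo]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\bA}{\bm A}
\newcommand{\bC}{\bm C}
\newcommand{\bF}{\bm F}
\newcommand{\bM}{\bm M}
\newcommand{\bP}{\bm P}
\newcommand{\bS}{\bm S}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
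\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}

\title[Subregularity at a single solution]{Inexact warped resolvent iterations under metric subregularity at a single solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study relative-error warped resolvent iterations for monotone inclusions in a real Hilbert space, with kernels that are uniformly Lipschitz and sufficiently strongly monotone. We show that an error bound near \emph{one} solution affects every run, wherever it starts and whichever solution it approaches. First, it forces strong convergence. As a consequence, metric subregularity at the weak limit alone gives eventual linear convergence, without finite dimension, uniform constants or a good starting point. Second, subregularity of order $\theta\in\left]0,1\right]$ at one solution improves the best-iterate residual from $O(n^{-1/2})$ to $O(n^{-1/(2-2\theta)})$ if $\theta\le1/3$, and to $o(n^{-3/4})$ if $\theta>1/3$. These exponents are optimal, already for the exact proximal point algorithm. For $\theta=1$ we give a dimension-free bound, and the rate becomes $o(1/n)$ when the solution set has nonempty relative interior. For averaged fixed-point iterations the rates hold at the last iterate, and metric subregularity at the limit yields a global complexity bound in terms of local constants. As an application, primal--dual methods converge linearly on a class of $\ell^1$-regularized problems in $\ell^2$ whenever a primal--dual solution exists.
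\end{abstract}

\maketitle

\section{Introduction}

Operator splitting is a standard tool in convex optimization, variational inequalities, saddle-point problems and imaging \cite{BC17,Comb24}. Many splitting methods address the following problem, possibly after a passage to a product space.

\begin{pro}\label{pro:main}
Let $\HH$ be a real Hilbert space and let $\bF=\bA+\bC$, where $\bA\colon\HH\to2^{\HH}$ is maximally monotone and $\bC\colon\HH\to\HH$ is cocoercive. Assume that $Z=\zer\bF$ is nonempty. Find a point of $Z$.
\end{pro}

Warped resolvents, due to B\`ui and Combettes \cite{BuiC20} and to Giselsson \cite{Gis21}, place a large number of these methods in one projective scheme. Marcavillaca and Rold\'an \cite{MR26} allowed the warped resolvent to be computed with a relative error, in the manner of Solodov and Svaiter \cite{SS99}. Their scheme is recalled in Algorithm~\ref{alg:main}. It contains exact and inexact forms of the proximal point, forward--backward, Tseng, Chambolle--Pock and Condat--V\~u methods.

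In general, the iterates of such a scheme converge weakly and its residuals $r_n$ are square summable, so that $\min_{k\le n}r_k=O(n^{-1/2})$; compare \cite{BL78,MS10}. Already for the proximal point algorithm, strong convergence can fail \cite{BT26,GL75,Gul91} and the exponent $1/2$ is optimal \cite{DY16,GY20}.

The usual route to better conclusions is metric subregularity at a solution $z_0$, that is, the existence of $\kappa>0$ and $\rho>0$ such that
\begin{equation}\label{eq:intro}
\|y-z_0\|\le\rho\quad\Longrightarrow\quad d(y,Z)\le\kappa\,d(0,\bF y).
\end{equation}
This inequality concerns one ball, and a weakly convergent sequence need not enter a small ball around its limit. The linear convergence theorems that we know avoid this difficulty with an extra hypothesis. In \cite{Lev09,LFP16} the method starts near the solution. In \cite{BNP15} the error bound holds on every bounded set. In \cite{Gis21,SBG} either $\HH$ is finite-dimensional or the error bound holds on the whole space. In \cite[Theorem~3.13]{MR26}, \eqref{eq:intro} holds at all solutions with the same $\kappa$ and $\rho$; without this, \cite{MR26} obtains strong convergence by adding a Haugazeau step.

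In this paper we remove these hypotheses, and we determine what \eqref{eq:intro} implies when the iterates never come near $z_0$. Under the kernel conditions of Assumption~\ref{as:main}, and for every starting point, we prove the following.
\begin{enumerate}
\item An error bound of any order near one solution implies strong convergence. This holds for every Fej\'er monotone sequence with vanishing residuals (Theorem~\ref{teo:strong}). Hence \eqref{eq:intro} at the weak limit implies eventual linear convergence (Theorem~\ref{teo:linear}).
\item Subregularity of order $\theta$ at one solution gives
\[
\min_{k\le n}r_k=\begin{cases}O\big(n^{-1/(2-2\theta)}\big),&\text{if }0<\theta\le1/3,\\ o\big(n^{-3/4}\big),&\text{if }1/3<\theta\le1\end{cases}
\]
(Theorem~\ref{teo:rates}). The exponent is optimal for every $\theta$ (Theorem~\ref{teo:sharp}). If $\theta=1$ and $Z$ has nonempty relative interior, as it does in finite dimension, the rate is $o(1/n)$.
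\item For averaged fixed-point iterations, suppose that \eqref{eq:intro} holds at the limit with $\kappa\ge1$, and let $R$ be the initial distance to the limit. Then the iterates are within $\varepsilon\le\rho\le R$ of the limit after
\[
O\big(\kappa^{4/3}(R/\rho)^2+\kappa^2\log(2R/\varepsilon)\big)
\]
steps, in every dimension (Corollary~\ref{cor:KM}).
\end{enumerate}
To our knowledge, (ii) and (iii) are new in finite dimension as well. Two-stage complexity bounds in the spirit of (iii) were obtained by Lu and Yang \cite{LY23} for the primal--dual hybrid gradient method on linear programs.

The main idea is to shrink the whole trajectory toward $z_0$, so that its image lies in the ball where the error bound holds. The shrunken iterates are still approximate zeros, so they are close to $Z$. Fej\'er monotonicity then limits the oscillation of the original trajectory. A second estimate shows that the displacement during $h$ steps controls the residuals during $h^2$ steps.

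Several ingredients have classical sources. The approximate convexity of sets of approximate fixed points is familiar from nonlinear ergodic theory \cite{Bru79}. Strong convergence when $Z$ has an interior point, which is a special case of (i), is classical \cite{Mor78}; see \cite{AB25} for the relative interior. The relation between $h$ and $h^2$ has the scaling of Chernoff's lemma \cite{Che68}. Our lower bounds start from direct sums of planar rotations, as in \cite{DY16}.

Section~\ref{sec:pre} fixes notation and proves a lemma on Fej\'er monotone sequences. Section~\ref{sec:main} contains the convergence theorems and the lower bounds. Section~\ref{sec:particular} specializes them to splitting methods, Section~\ref{sec:app} treats sparse recovery, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\scal{\cdot}{\cdot}$ and $\|\cdot\|$ for the scalar product and norm of a real Hilbert space, and $B(z,\rho)$ for a closed ball. For a nonempty closed convex set $Z$, the projector is $P_Z$ and the distance function is $d(\cdot,Z)$. We denote by $\ri Z$ the interior of $Z$ relative to its closed affine hull.

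Let $\mathcal P(\HH)$ be the set of bounded, self-adjoint, strongly monotone linear operators on $\HH$. For $P\in\mathcal P(\HH)$, put $\|x\|_P^2=\scal{x}{Px}$. An operator $T\colon\HH\to\HH$ is $\alpha$-strongly monotone with respect to $P$ if $\scal{Tx-Ty}{x-y}\ge\alpha\|x-y\|_P^2$ for all $x,y$. It is $\beta$-cocoercive with respect to $P$ if $\scal{Tx-Ty}{x-y}\ge\beta\|Tx-Ty\|_{P^{-1}}^2$ for all $x,y$.

The operator $\bF$ of Problem~\ref{pro:main} is maximally monotone, its graph is sequentially weak--strong closed, and $Z$ is closed and convex \cite{BC17}. For $\gamma>0$, let $J_{\gamma\bF}=(\Id+\gamma\bF)^{-1}$. If $y=J_{\gamma\bF}x$, then $(x-y)/\gamma\in\bF y$ and
\begin{equation}\label{eq:firm}
(\forall z\in Z)\quad\|y-z\|^2+\|x-y\|^2\le\|x-z\|^2.
\end{equation}
If $0\in Z$ and $(y,y^*)\in\gra\bF$, then $\scal{y^*}{y}\ge0$. Therefore
\begin{equation}\label{eq:shrink}
(\forall x\in\HH)(\forall\tau\in\left]0,1\right])\quad\scal{y^*}{x-y}\ge\frac1\tau\scal{y^*}{\tau x-y}.
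\end{equation}
We also use a consequence of the Debrunner--Flor theorem \cite[Section~21.2]{BC17}: a monotone operator with nonempty domain contained in a closed convex set has a maximally monotone extension whose domain lies in the same set.

A sequence $(x_n)_{n\in\N}$ is Fej\'er monotone with respect to $Z$ if $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n\in\N$ and $z\in Z$. If such a sequence converges strongly to $\bar x$, the choice $z=P_Zx_n$ gives
\begin{equation}\label{eq:twice}
(\forall n\in\N)\quad\|x_n-\bar x\|\le2\,d(x_n,Z).
\end{equation}

Two classical criteria for strong convergence of a Fej\'er monotone sequence are $\operatorname{int}Z\ne\emptyset$ and $\liminf d(x_n,Z)=0$; see \cite[Chapter~5]{BC17}. The last assertion of the next lemma contains both.

\begin{lem}\label{lem:fejer}
Let $Z$ be a closed convex set containing $0$, let $(x_n)_{n\in\N}$ be Fej\'er monotone with respect to $Z$, and let $\tau\in\left]0,1\right]$. Set
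\[
p_n=P_Z(\tau x_n),\qquad a_n=\frac{d(\tau x_n,Z)}{\tau},\qquad V_n=(1-\tau)\|x_n\|^2+\tau a_n^2.
\]
Then the following hold.
\begin{enumerate}
\item\label{fej1} $0\le V_n\le\|x_n\|^2$ and $V_n-V_{n+1}\ge\|x_n-p_n\|^2-\|x_{n+1}-p_n\|^2\ge0$.
\item\label{fej2} If $m\ge n$, then $\|x_m-x_n\|\le2a_n+\sqrt{(\|x_n\|^2-\|x_m\|^2)/\tau}$.
\item\label{fej3} If $\liminf a_n=0$, then $(x_n)_{n\in\N}$ converges strongly.
\end{enumerate}
\end{lem}

\begin{proof}
Expanding the squares shows that, for all $x$ and $z$,
\begin{equation}\label{eq:identity}
(1-\tau)\|x\|^2+\tau\|x-z/\tau\|^2=\|x-z\|^2+(1/\tau-1)\|z\|^2.
\end{equation}

\ref{fej1} For $x=x_n$, the minimum of \eqref{eq:identity} over $z\in Z$ is $V_n$, and it is attained at $p_n$. Bound $V_n$ from above by taking $z=0$, and $V_{n+1}$ by taking $z=p_n$.

\ref{fej2} By \eqref{eq:identity}, the inequality $\|x_m-p_n\|\le\|x_n-p_n\|$ can be written as
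\[
\tau\|x_m-p_n/\tau\|^2\le\tau a_n^2+(1-\tau)\big(\|x_n\|^2-\|x_m\|^2\big).
\]
Since $\|x_n-p_n/\tau\|=a_n$, the triangle inequality gives the claim.

\ref{fej3} The sequence $(\|x_n\|)_{n\in\N}$ converges. By \ref{fej2}, $\liminf_n\sup_{m\ge n}\|x_m-x_n\|=0$, so $(x_n)_{n\in\N}$ is a Cauchy sequence.
\end{proof}

\section{Inexact warped resolvent iterations with one regular solution}\label{sec:main}

We begin with the regularity notions. Each involves only one ball.

\begin{defi}\label{def:reg}
In the setting of Problem~\ref{pro:main}, let $z_0\in Z$.
\begin{enumerate}
\item $\bF$ is \emph{regular at} $z_0$ if there is $\rho>0$ such that $d(y_k,Z)\to0$ for every sequence $(y_k,y_k^*)_{k\in\N}$ in $\gra\bF$ with $y_k\in B(z_0,\rho)$ and $y_k^*\to0$.
\item For $\theta\in\left]0,1\right]$, $\bF$ is \emph{$\theta$-subregular at} $z_0$, with constants $\kappa>0$ and $\rho>0$, if
\[
d(y,Z)\le\kappa\|y^*\|^\theta\quad\text{for all }(y,y^*)\in\gra\bF\text{ with }y\in B(z_0,\rho).
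\]
When $\theta=1$, $\bF$ is \emph{metrically subregular at} $z_0$.
\end{enumerate}
\end{defi}

Subregularity of any order implies regularity. Next we state the standing assumption and the algorithm.

\begin{asume}\label{as:main}
In the setting of Problem~\ref{pro:main}, let $\bP\in\mathcal P(\HH)$ and $\sigma\in\left[0,1\right[$, and suppose the following.
\begin{enumerate}
\item $\bC$ is $\beta$-cocoercive with respect to $\bP$ for some $\beta>0$.
\item $(\lambda_n)_{n\in\N}$ lies in an interval $[\underline\lambda,\overline\lambda]\subset\left]0,2\right[$.
\item There are $\alpha>\sigma+1/(4\beta)$ and $\zeta>0$ such that, for every $n\in\N$, the kernel $\bM_n\colon\HH\to\HH$ makes $\bM_n+\bC$ $\zeta$-Lipschitz and $\alpha$-strongly monotone with respect to $\bP$.
\end{enumerate}
\end{asume}

\begin{algo}[{\cite[Algorithm~3.3]{MR26}}]\label{alg:main}
Under Assumption~\ref{as:main}, choose $x_0\in\HH$ and iterate
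\[
(\forall n\in\N)\quad\left\lfloor
\begin{array}{l}
\text{choose }(w_n,v_n)\in\gra\bA\text{ such that}\\
\quad e_n=v_n+\bC w_n+\bM_nw_n-\bM_nx_n\ \text{ satisfies }\ \|e_n\|_{\bP^{-1}}\le\sigma\|w_n-x_n\|_{\bP}\\[1mm]
t_n^*=v_n+\bC x_n\\[1mm]
\delta_n=\scal{x_n-w_n}{t_n^*}-\frac1{4\beta}\|x_n-w_n\|_{\bP}^2\\[1mm]
x_{n+1}=\begin{cases}x_n-\lambda_n\delta_n\|t_n^*\|^{-2}\,t_n^*,&\text{if }\delta_n>0,\\ x_n,&\text{otherwise.}\end{cases}
\end{array}\right.
\]
The \emph{residual} at step $n$ is $r_n=\|t_n^*\|$.
\end{algo}

\begin{rem}\label{rem:setting}\
\begin{enumerate}
\item The operator $\bM_n+\bC+\bA$ is maximally and strongly monotone, hence surjective. Thus an admissible pair with $e_n=0$ always exists.
\item\label{rem:metric} In \cite{MR26} the projection may be taken in a metric $\bS\in\mathcal P(\HH)$. This is Algorithm~\ref{alg:main} for the scalar product $\scal{\cdot}{\bS\,\cdot}$ and the operators $\bS^{-1}\bA$, $\bS^{-1}\bC$, $\bS^{-1}\bM_n$ and $\bS^{-1}\bP$. This change affects only the constants in Definition~\ref{def:reg}, so all our results cover it.
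\item\label{rem:covers} Since $\bC$ is monotone and Lipschitz, Assumption~\ref{as:main} follows from the strong monotonicity and Lipschitz conditions on $\bM_n$ in \cite[Theorem~3.5]{MR26}. The proof of \cite[Theorem~3.10]{MR26} shows that it also holds for the explicit scheme treated there. These are the two settings of \cite[Theorem~3.13]{MR26}.
\end{enumerate}
\end{rem}

We call $\alpha$, $\beta$, $\zeta$, $\sigma$, $\underline\lambda$, $\overline\lambda$, $\|\bP\|$ and $\|\bP^{-1}\|$ the \emph{parameters} of the algorithm. We write $X\lesssim Y$ if $X\le KY$ with a constant $K$ that depends only on the parameters.

The next lemma contains everything we use about the algorithm. For $y^*=0$ its estimates are those in the proof of \cite[Theorem~3.5]{MR26}. We need them at all points of the graph.

\begin{lem}\label{lem:basic}
There are positive constants $\underline\mu$, $\overline\mu$, $b$ and $c$, depending only on the parameters, with the following property. For every run of Algorithm~\ref{alg:main} and every $n\in\N$, there is $\mu_n\in[\underline\mu,\overline\mu]$ such that:
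\begin{enumerate}
\item\label{bas1} $x_{n+1}=x_n-\mu_nt_n^*$ and $\|x_n-w_n\|\le br_n$, and $u_n=v_n+\bC w_n\in\bF w_n$ satisfies $\|u_n\|\le br_n$.
\item\label{bas2} For every $(y,y^*)\in\gra\bF$,
\begin{equation}\label{eq:key}
\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2\mu_n\scal{y^*}{x_n-y}+2b\mu_nr_n\|y^*\|-cr_n^2.
\end{equation}
\end{enumerate}
In particular, $(x_n)_{n\in\N}$ is Fej\'er monotone with respect to $Z$, $\sum_nr_n^2\le d(x_0,Z)^2/c$, and $(x_n)_{n\in\N}$ converges weakly to a point of $Z$.
\end{lem}

\begin{proof}
\ref{bas1} We have $t_n^*=e_n+(\bM_n+\bC)x_n-(\bM_n+\bC)w_n$. Hence $r_n\lesssim\|x_n-w_n\|$ and
\[
\Big(\alpha-\sigma-\frac1{4\beta}\Big)\|x_n-w_n\|_{\bP}^2\le\delta_n\le r_n\|x_n-w_n\|.
\]
It follows that $\|x_n-w_n\|\lesssim r_n$ and $r_n^2\lesssim\delta_n\lesssim r_n^2$. If $r_n>0$, put $\mu_n=\lambda_n\delta_n/r_n^2$. These numbers lie in an interval $[\underline\mu,\overline\mu]$ of the required kind. If $r_n=0$, put $\mu_n=\underline\mu$. Finally, $\|u_n\|\le r_n+\|\bC w_n-\bC x_n\|\lesssim r_n$.

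\ref{bas2} Monotonicity of $\bA$ gives $\scal{v_n-y^*+\bC y}{w_n-y}\ge0$. Cocoercivity of $\bC$ gives
\[
\scal{\bC x_n-\bC y}{w_n-y}\ge\beta\|\bC x_n-\bC y\|_{\bP^{-1}}^2-\|\bC x_n-\bC y\|_{\bP^{-1}}\|x_n-w_n\|_{\bP}\ge-\frac{\|x_n-w_n\|_{\bP}^2}{4\beta}.
\]
Adding these inequalities, we find
\[
\scal{t_n^*-y^*}{x_n-y}\ge\delta_n-\scal{y^*}{x_n-w_n}\ge\frac{\mu_n}{\lambda_n}r_n^2-br_n\|y^*\|.
\]
Expanding $\|x_n-\mu_nt_n^*-y\|^2$ now yields \eqref{eq:key} with $c=(2/\overline\lambda-1)\underline\mu^2$.

The choice $y^*=0$ gives Fej\'er monotonicity and the bound on $\sum_nr_n^2$. By \ref{bas1}, all weak cluster points of $(x_n)_{n\in\N}$ lie in $Z$. Weak convergence follows from \cite[Theorem~5.5]{BC17}.
\end{proof}

\subsection{Strong and linear convergence}

The first theorem does not depend on how the sequence is generated.

\begin{teo}[Strong convergence]\label{teo:strong}
In the setting of Problem~\ref{pro:main}, suppose that $\bF$ is regular at some $z_0\in Z$. Let $(x_n)_{n\in\N}$ be Fej\'er monotone with respect to $Z$, and suppose that there are $(w_n,u_n)\in\gra\bF$ with $x_n-w_n\to0$ and $u_n\to0$. Then $(x_n)_{n\in\N}$ converges strongly to a point of $Z$. In particular, this is true of every run of Algorithm~\ref{alg:main}.
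\end{teo}

\begin{proof}
After a translation, $z_0=0$. Let $\rho$ be as in Definition~\ref{def:reg}, and choose $\tau\in\left]0,1\right]$ with $\tau\|x_0\|\le\rho$. Set
\[
y_n=J_{\bF}(\tau x_n),\qquad y_n^*=\tau x_n-y_n\in\bF y_n.
\]
By \eqref{eq:firm}, both vectors have norm at most $\tau\|x_n\|\le\rho$. By \eqref{eq:shrink} and monotonicity,
\[
\frac{\|y_n^*\|^2}\tau\le\scal{y_n^*}{x_n-y_n}\le\scal{u_n}{w_n-y_n}+\rho\|x_n-w_n\|\to0.
\]
Regularity gives $d(y_n,Z)\to0$, and therefore $d(\tau x_n,Z)\le\|y_n^*\|+d(y_n,Z)\to0$. By Lemma~\ref{lem:fejer}\ref{fej3}, $(x_n)_{n\in\N}$ converges strongly. Its limit lies in $Z$ because $\gra\bF$ is closed. The last assertion follows from Lemma~\ref{lem:basic}.
\end{proof}

Once strong convergence is known, the usual local argument applies; compare \cite{Lev09,LM12,MR26}.

\begin{teo}[Linear convergence]\label{teo:linear}
Let $(x_n)_{n\in\N}$ be generated by Algorithm~\ref{alg:main}, and let $\bar x$ be its weak limit. Suppose that $\bF$ is $\theta$-subregular at $\bar x$ with constants $\kappa$ and $\rho$. Then $x_n\to\bar x$, and the following hold.
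\begin{enumerate}
\item\label{lin1} If $\theta=1$, then, for all sufficiently large $n$,
\[
d(x_{n+1},Z)^2\le\Big(1-\frac{c}{b^2(1+\kappa)^2}\Big)d(x_n,Z)^2,
\]
and $x_n\to\bar x$ R-linearly.
\item\label{lin2} If $\theta<1$, then $\|x_n-\bar x\|=O(n^{-\theta/(2-2\theta)})$.
\end{enumerate}
In particular, if $\bF$ is metrically subregular at each solution, with constants that may depend on the solution, then every run converges R-linearly.
\end{teo}

\begin{proof}
Theorem~\ref{teo:strong} with $z_0=\bar x$ gives $x_n\to\bar x$. Hence $w_n\in B(\bar x,\rho)$ for large $n$. Write $d_n=d(x_n,Z)$. For these $n$, Lemma~\ref{lem:basic} gives
\[
d_n\le br_n+\kappa(br_n)^\theta\qquad\text{and}\qquad d_{n+1}^2\le d_n^2-cr_n^2.
\]
Together with \eqref{eq:twice}, this proves \ref{lin1}.

If $\theta<1$, then, since $r_n\to0$, there is $c'>0$ such that $d_{n+1}^2\le d_n^2-c'd_n^{2/\theta}$ for large $n$. By convexity of $s\mapsto s^{1-1/\theta}$, we obtain $d_{n+1}^{2-2/\theta}\ge d_n^{2-2/\theta}+c'(1/\theta-1)$ as long as $d_{n+1}>0$. Summing and using \eqref{eq:twice} proves \ref{lin2}.
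\end{proof}

\begin{rem}\label{rem:examples}\
\begin{enumerate}
\item In infinite dimension, pointwise subregularity is strictly weaker than the uniform conditions of \cite{BNP15,Gis21,MR26,SBG}. On $\ell^2\times\ell^2$, let
\[
\bF(x,y)=\big((k^{-1}\max\{x_k-1,0\})_{k\ge1},\,y\big).
\]
At a solution $(\bar x,0)$, only finitely many coordinates of $\bar x$ exceed $1/2$. Hence $\bF$ is metrically subregular there with $\rho=1/2$. Now fix $\varepsilon>0$, and let $x$ be $1+\varepsilon$ times the $k$th unit vector. The point $(x,0)$ is at distance $\varepsilon$ from $Z$, while $\|\bF(x,0)\|=\varepsilon/k$. So no error bound of any order holds uniformly on bounded sets.
\item\label{rem:1d} For a rate on the iterates, the subregular solution cannot be arbitrary. Let $(\varepsilon_n)_{n\in\N}$ be positive, decreasing and summable, and put $x_n=\sum_{k\ge n}\varepsilon_k$. The points $(x_{n+1},\varepsilon_n)$, together with $\left]-\infty,0\right]\times\{0\}$, form a monotone subset of $\R^2$. Any maximally monotone extension $\bF$ is metrically subregular at $-1$ and satisfies $x_{n+1}=J_{\bF}x_n$. If $\varepsilon_n=(n+2)^{-1}\log^{-2}(n+2)$, then $x_n$ is of order $1/\log n$.
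\end{enumerate}
\end{rem}

\subsection{Rates for the residuals}

In contrast with Remark~\ref{rem:examples}\ref{rem:1d}, the residuals benefit from a subregular solution wherever it lies. Two estimates are needed. The first uses no regularity.

\begin{prop}\label{prop:window}
Let $(x_n)_{n\in\N}$ be generated by Algorithm~\ref{alg:main}. For all integers $n\ge0$ and $h\ge1$,
\[
\sum_{k=n}^{n+3h^2-1}r_k^2\lesssim D_{n,h}^2,\qquad\text{where}\quad D_{n,h}=\frac1h\sum_{k=1}^h\|x_{n+k}-x_n\|.
\]
\end{prop}

\begin{proof}
We first find a point near $x_n$ at which $\bF$ has a small element. Put
\[
\Lambda=\sum_{k=n}^{n+h-1}\mu_k,\qquad y=J_{\Lambda\bF}x_n,\qquad y^*=\frac{x_n-y}{\Lambda},\qquad g=\|x_n-y\|.
\]
For every $k$ we have
\[
\scal{y^*}{x_k-y}\ge\frac g\Lambda\big(g-\|x_k-x_n\|\big)\qquad\text{and}\qquad\mu_kr_k\le\|x_{k+1}-x_n\|+\|x_k-x_n\|.
\]
Summing \eqref{eq:key} over $n\le k<n+h$ therefore gives
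\[
0\le\|x_{n+h}-y\|^2\le g^2-2g^2+\frac{2g}\Lambda(\overline\mu+2b)\,hD_{n,h}.
\]
Since $\Lambda\ge\underline\mu h$, we conclude that
\begin{equation}\label{eq:slowpoint}
\|x_n-y\|\lesssim D_{n,h}\qquad\text{and}\qquad\|y^*\|\lesssim D_{n,h}/h.
\end{equation}

Next we compare the run with an exact proximal sequence that starts at $y$. Set $(y_n,y_n^*)=(y,y^*)$ and, for $k\ge n$,
\[
y_{k+1}=J_{\mu_k\bF}y_k,\qquad y_{k+1}^*=(y_k-y_{k+1})/\mu_k.
\]
Monotonicity gives $\scal{y_k^*-y_{k+1}^*}{y_{k+1}^*}\ge0$, so $\|y_k^*\|\le\|y^*\|$ for all $k\ge n$. Also,
\[
\|x_k-y_{k+1}\|^2-2\mu_k\scal{y_{k+1}^*}{x_k-y_{k+1}}\le\|x_k-y_{k+1}-\mu_ky_{k+1}^*\|^2=\|x_k-y_k\|^2.
\]
Hence \eqref{eq:key} at $(y_{k+1},y_{k+1}^*)$ and Young's inequality yield
\[
\|x_{k+1}-y_{k+1}\|^2\le\|x_k-y_k\|^2-\frac c2r_k^2+\frac{2b^2\overline\mu^2}c\|y^*\|^2.
\]
Sum this over $3h^2$ steps and apply \eqref{eq:slowpoint}.
\end{proof}

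The second estimate makes the proof of Theorem~\ref{teo:strong} quantitative.

\begin{prop}\label{prop:transport}
Suppose that $0\in Z$ and that $\bF$ is $\theta$-subregular at $0$ with constants $\kappa$ and $\rho$. Let $(x_n)_{n\in\N}$ be generated by Algorithm~\ref{alg:main}, and let $\tau\in\left]0,1\right]$ satisfy $\tau\|x_0\|\le\rho$. With the notation of Lemma~\ref{lem:fejer} and $\pi_n=V_n-V_{n+1}$, we have
\begin{equation}\label{eq:transport}
(\forall n\in\N)\quad a_n\lesssim r_n+\kappa\tau^{\theta-1}r_n^\theta+\Big(\frac\kappa\tau\Big)^{\frac1{1+\theta}}\pi_n^{\frac\theta{1+\theta}}.
\end{equation}
\end{prop}

\begin{proof}
Fix $n$. We claim that, for every $s>8\tau r_n$,
\begin{equation}\label{eq:s}
a_n\le\frac{2\kappa s^\theta}\tau+\frac{4\pi_n}{\underline\mu s}+8br_n.
\end{equation}
We may assume that $\tau a_n>2\kappa s^\theta$. Put
\[
\gamma=\frac{\tau a_n}s,\qquad y=J_{\gamma\bF}(\tau x_n),\qquad y^*=\frac{\tau x_n-y}\gamma.
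\]
Applying \eqref{eq:firm} with $z=0$ and with $z=p_n$ gives
\[
\|y\|\le\rho,\qquad\|y-p_n\|\le\tau a_n,\qquad\|y^*\|\le s.
\]
By subregularity, $d(y,Z)\le\kappa s^\theta<\tau a_n/2$. Since $d(\tau x_n,Z)=\tau a_n$, it follows that $\|\tau x_n-y\|\ge\tau a_n/2$. Thus \eqref{eq:shrink} gives
\begin{equation}\label{eq:low}
\scal{y^*}{x_n-y}\ge\frac{\|\tau x_n-y\|^2}{\gamma\tau}\ge\frac{a_ns}4.
\end{equation}
On the other hand, by Lemma~\ref{lem:fejer}\ref{fej1},
\begin{align*}
\|x_n-y\|^2-\|x_{n+1}-y\|^2&=\|x_n-p_n\|^2-\|x_{n+1}-p_n\|^2+2\scal{x_n-x_{n+1}}{p_n-y}\\
&\le\pi_n+2\mu_nr_n\tau a_n.
\end{align*}
Inserting this bound and \eqref{eq:low} in \eqref{eq:key}, we get
\[
\frac{a_ns}4\le\frac{\pi_n}{2\underline\mu}+\tau r_na_n+br_ns.
\]
Since $\tau r_n<s/8$, \eqref{eq:s} follows.

If $\pi_n>0$, take $s=8\tau r_n+(\tau\pi_n/\kappa)^{1/(1+\theta)}$ in \eqref{eq:s} and use the subadditivity of $s\mapsto s^\theta$. If $\pi_n=0$, let $s$ decrease to $8\tau r_n$. In both cases we obtain \eqref{eq:transport}.
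\end{proof}

We can now prove the main result. Since $d(0,\bF w_n)\le br_n$, its bounds also apply to the residual of the inclusion at $w_n$.

\begin{teo}[Residual rates]\label{teo:rates}
Suppose that $\bF$ is $\theta$-subregular at some $z_0\in Z$ with constants $\kappa$ and $\rho$. Let $(x_n)_{n\in\N}$ be generated by Algorithm~\ref{alg:main} from any $x_0\in\HH$, and set $R=\|x_0-z_0\|$. Then the following hold.
\begin{enumerate}
\item\label{rat1} If $\theta>1/3$, then $\sum_n\sqrt n\,r_n^2<+\infty$. Hence $\min_{k\le n}r_k=o(n^{-3/4})$.
\item\label{rat2} If $\theta\le1/3$, then $\sum_{k\ge n}r_k^2=O(n^{-\theta/(1-\theta)})$. Hence $\min_{k\le n}r_k=O(n^{-1/(2-2\theta)})$.
\item\label{rat3} If $\theta=1$ and $\kappa\ge1$, then, with a constant $K$ that depends only on the parameters,
\begin{equation}\label{eq:explicit}
(\forall n\ge1)\quad\sum_{k\ge n}r_k^2\le KR^2\left(\exp\Big(-\frac n{K\kappa^2}\Big)+\frac{\max\{1,R/\rho\}}{\sqrt n}\right).
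\end{equation}
\item\label{rat4} If $\theta=1$ and $\ri Z\ne\emptyset$, then $\sum_nn\,r_n^2<+\infty$. Hence $\min_{k\le n}r_k=o(1/n)$.
\end{enumerate}
\end{teo}

\begin{proof}
The bounds on $\min_{k\le n}r_k$ follow from the bounds on the sums by keeping the indices $n/2\le k\le n$.

After a translation, $z_0=0$. Let $\tau=1/\max\{1,R/\rho\}$ and use the notation of Proposition~\ref{prop:transport}. The sequence $W_n=\|x_n\|^2+V_n$ is nonincreasing and lies in $[0,2R^2]$. For integers $m\ge0$ and $L\ge1$, put
\[
\Sigma(m,L)=\sum_{k=m}^{m+L-1}r_k^2.
\]

We first derive a recursion between consecutive blocks. Fix $m$ and $L$, and set
\[
h=\lceil\sqrt L\,\rceil\le L,\qquad E=W_m-W_{m+2L},\qquad\Delta_n=\|x_n\|^2-\|x_{n+h}\|^2.
\]
Over the indices $m\le n<m+L$, the sum of the $\pi_n$ is at most $E$ and the sum of the $\Delta_n$ is at most $hE$. A nonnegative quantity exceeds four times its mean on fewer than a quarter of the indices. So one of these indices $n$ satisfies
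\[
r_n^2\le\frac{4\Sigma(m,L)}L,\qquad\pi_n\le\frac{4E}L,\qquad\Delta_n\le\frac{4hE}L\le\frac{8E}{\sqrt L}.
\]
Since $n<m+L$ and $n+3h^2\ge m+3L$, Proposition~\ref{prop:window} and Lemma~\ref{lem:fejer}\ref{fej2} give
\[
\Sigma(m+L,2L)\lesssim D_{n,h}^2\lesssim a_n^2+\Delta_n/\tau.
\]
By \eqref{eq:transport}, this yields
\begin{equation}\label{eq:rec}
\Sigma(m+L,2L)\lesssim\frac{\Sigma(m,L)}L+\kappa^2\tau^{2\theta-2}\Big(\frac{\Sigma(m,L)}L\Big)^\theta+\Big(\frac\kappa\tau\Big)^{\frac2{1+\theta}}\Big(\frac EL\Big)^{\frac{2\theta}{1+\theta}}+\frac E{\tau\sqrt L}.
\end{equation}

For $j\in\N$, put $\Sigma_j=\Sigma(2^j,2^j)$ and $E_j=W_{2^j}-W_{3\cdot2^j}$. Both sequences are summable. Taking $m=L=2^j$ in \eqref{eq:rec}, we obtain a constant $K_1$, independent of $j$, such that
\begin{equation}\label{eq:dyadic}
\Sigma_{j+1}\le K_1\Big((2^{-j}\Sigma_j)^\theta+2^{-2j\theta/(1+\theta)}+2^{-j/2}E_j\Big).
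\end{equation}

\ref{rat1} Let $X_j=2^{j/2}\Sigma_j$. Since $X_j^\theta\le1+X_j$, \eqref{eq:dyadic} gives
\[
X_{j+1}\le\sqrt2K_1\Big(2^{-j(3\theta-1)/2}(1+X_j)+2^{-j(3\theta-1)/(2+2\theta)}+E_j\Big).
\]
For large $j$, the right-hand side is at most $X_j/2$ plus the $j$th term of a summable sequence. Hence $\sum_jX_j<+\infty$, which is the assertion.

\ref{rat2} Let $q=\theta/(1-\theta)$ and $X_j=2^{jq}\Sigma_j$. We have $(1+q)\theta=q$. Moreover, $\theta\le1/3$ implies $q\le1/2$ and $q\le2\theta/(1+\theta)$. Thus \eqref{eq:dyadic} gives $X_{j+1}\le K_2(X_j^\theta+1)$ with $K_2$ independent of $j$. As $\theta<1$, the sequence $(X_j)_{j\in\N}$ is bounded. Summing over the dyadic blocks proves the assertion.

\ref{rat3} By \eqref{eq:rec}, there is $K_3\ge1$, depending only on the parameters, such that for $L\ge\kappa^2$,
\[
\Sigma(m+L,2L)\le K_3\frac{\kappa^2}L\,\Sigma(m,L)+\frac Q{\sqrt L},\qquad\text{where}\quad Q=\frac{K_3R^2}\tau.
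\]
Fix $n\ge1$, and let $\ell=\lceil4K_3\kappa^2\rceil$ and $j=\lfloor n/(2\ell)\rfloor$. Split $\N$ into consecutive blocks of lengths $L_i=\ell$ for $0\le i\le j$ and $L_i=2^{i-j}\ell$ for $i>j$. Let $s_i$ be the sum of the $r_k^2$ over block $i$.

Since $L_{i+1}\le2L_i$, we have $s_{i+1}\le s_i/4+Q/\sqrt{L_i}$. Starting from $s_0\le R^2/c$, induction gives
\[
s_i\le4^{-i}\frac{R^2}c+\frac{3Q}{\sqrt{L_i}}.
\]
The block containing $n$ has an index $i_0\ge j$. Moreover $n<j\ell+2L_{i_0}$, so $L_{i_0}>n/4$. Summing over $i\ge i_0$, we get $\sum_{k\ge n}r_k^2\lesssim4^{-j}R^2+Q/\sqrt n$. Since $\ell\lesssim\kappa^2$, this is \eqref{eq:explicit}.

\ref{rat4} The set $\ri Z$ is dense in $Z$, and $\bF$ is metrically subregular at every solution within $\rho/2$ of $z_0$. We may therefore choose $z_0\in\ri Z$ from the outset. After translating and reducing $\rho$, there is a closed subspace $Y$ with $Y\cap B(0,\rho)\subset Z\subset Y$. In particular, $d(x_n,Y)\le a_n$.

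Let $L=2^j$, $h=\lceil\sqrt L\,\rceil$ and $1\le k\le h$. Fej\'er monotonicity gives $2\scal{x_n-x_{n+k}}z\le\Delta_n$ for every $z\in Y\cap B(0,\rho)$. Hence $\|P_Y(x_n-x_{n+k})\|\le\Delta_n/(2\rho)$, and
\[
\|x_{n+k}-x_n\|\le\frac{\Delta_n}{2\rho}+a_n+a_{n+k}.
\]
Averaging over $k$ and over $L\le n<2L$ yields
\[
\min_{L\le n<2L}D_{n,h}\le\frac{hE_j}{2\rho L}+\frac2L\sum_{k=L}^{3L-1}a_k.
\]
By Proposition~\ref{prop:window} and the Cauchy--Schwarz inequality,
\[
2^j\Sigma_{j+1}\lesssim\frac{E_j^2}{\rho^2}+\sum_{k=2^j}^{3\cdot2^j-1}a_k^2.
\]
For $\theta=1$, \eqref{eq:transport} shows that $\sum_ka_k^2<+\infty$. So the right-hand side is summable in $j$, and the proof is complete.
\end{proof}

\subsection{Optimality of the rates}

The proximal point algorithm $x_{n+1}=J_{\bF}x_n$ is Algorithm~\ref{alg:main} with $\bC=0$, $\bM_n=\bP=\Id$, $\sigma=0$, $\beta=1$ and $\lambda_n=4/3$. Its residual is $r_n=\|x_n-x_{n+1}\|$. Since $r_n\le d(0,\bF x_n)$, the lower bounds below also hold for $d(0,\bF x_n)$.

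\begin{teo}[Lower bounds]\label{teo:sharp}
In each of the following cases there are a maximally monotone operator $\bF$ on a separable Hilbert space and a proximal point sequence with the stated properties.
\begin{enumerate}
\item\label{sh1} At one of its zeros, $\bF$ is $\theta$-subregular for every $\theta\in\left]0,1\right]$, and
\[
\inf_{n\in\N}\,(n+1)^{3/4}\log(n+2)\,r_n>0.
\]
\item\label{sh2} Given $\theta\in\left]0,1\right[$, $\bF$ is $\theta$-subregular at its unique zero, and $\inf_{n\in\N}(n+1)^{1/(2-2\theta)}r_n>0$.
\item\label{sh3} Given $\rho\in\left]0,1/2\right]$ and an integer $N\ge\rho^{-2}$, the space is $\R^3$, $\bF$ is metrically subregular at $0$ with constants $1$ and $\rho$, $1\le\|x_0\|\le7$, and
\[
(\forall n<N)\quad r_n^2\ge\frac1{\mathrm e\,\rho\,N^{3/2}}.
\]
\end{enumerate}
\end{teo}

\begin{proof}
Let $I$ be a countable index set, and regard $\G=\ell^2(I;\mathbb C)$ as a real Hilbert space. Take frequencies $\omega_j\in\left]0,1\right]$ and amplitudes $\eta_j>0$ with $\eta=(\eta_j)_{j\in I}\in\G$. Define the skew operator $\Omega\colon(y^j)_{j\in I}\mapsto(\mathrm i\,\omega_jy^j)_{j\in I}$, and set $y_n=(\Id+\Omega)^{-n}\eta$. Then
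\[
y_n-y_{n+1}=\Omega y_{n+1}\qquad\text{and}\qquad|y_n^j|=\eta_j(1+\omega_j^2)^{-n/2}.
\]
Consequently,
\begin{equation}\label{eq:rot}
(n+1)\omega_j^2\le1\quad\Longrightarrow\quad\|y_n-y_{n+1}\|^2\ge\omega_j^2\eta_j^2/\mathrm e.
\end{equation}

For \ref{sh1} and \ref{sh3}, we place this sequence inside a thin cone whose tip consists of zeros. Suppose that $\sum_j\eta_j^2/\omega_j<+\infty$, let $\rho\in\left]0,1/2\right]$, and define
\[
\Gamma=\big\{(\xi,y)\in\R\times\G\ \big|\ |y^j|\le\xi\eta_j\text{ for all }j\big\},\qquad Z_0=\{(\xi,y)\in\Gamma\mid\xi\le\rho\}.
\]
The set $\Gamma$ is a closed convex cone. Put
\[
\varepsilon_n=2\rho\sum_j\omega_j\eta_j^2(1+\omega_j^2)^{-(n+1)/2},\qquad\xi_n=1+\sum_{k\ge n}\varepsilon_k,\qquad x_n=(\xi_n,y_n).
\]
Summing the geometric series gives
\begin{equation}\label{eq:drift}
\sum_n\varepsilon_n=2\rho\sum_j\frac{\eta_j^2}{\omega_j}\Big(\sqrt{1+\omega_j^2}+1\Big)\le5\rho\sum_j\frac{\eta_j^2}{\omega_j}<+\infty.
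\end{equation}
Thus $x_n$ is well defined, $x_n\in\Gamma$, and $x_n-x_{n+1}=(\varepsilon_n,\Omega y_{n+1})$.

We claim that the set
\[
(Z_0\times\{0\})\cup\{(x_{n+1},x_n-x_{n+1})\mid n\in\N\}
\]
is monotone. For two points of the second part, skewness of $\Omega$ reduces the monotonicity product to $(\varepsilon_n-\varepsilon_m)(\xi_{n+1}-\xi_{m+1})$. This is nonnegative because both sequences decrease. For $(\xi,y)\in Z_0$, we have $\xi_{n+1}-\xi\ge1/2$ and $\scal{\Omega y_{n+1}}y\le\varepsilon_n/2$. Hence
\[
\scal{x_n-x_{n+1}}{x_{n+1}-(\xi,y)}=\varepsilon_n(\xi_{n+1}-\xi)-\scal{\Omega y_{n+1}}y\ge0,
\]
which proves the claim.

Let $\bF$ be a maximally monotone extension of this set with $\dom\bF\subset\Gamma$. Then $x_{n+1}=J_{\bF}x_n$ and $r_n\ge\|y_n-y_{n+1}\|$. Moreover,
\[
\dom\bF\cap B(0,\rho)\subset Z_0\subset\zer\bF.
\]
So $\bF$ is $\theta$-subregular at $0$ with radius $\rho$, for every $\theta$ and every $\kappa$.

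\ref{sh1} Take $\rho=1/2$, $I=\{1,2,\dots\}$, $\omega_j=2^{-j}$ and $\eta_j^2=\omega_j/j^2$. Given $n$, let $j\ge1$ be the least integer with $4^j\ge n+1$. Then $4^j\le4(n+1)$, and \eqref{eq:rot} gives $r_n^2\ge8^{-j}/(\mathrm e\,j^2)$. This proves the bound.

\ref{sh3} Take $I=\{1\}$, $\omega_1=N^{-1/2}$ and $\eta_1^2=\omega_1/\rho\le1$. By \eqref{eq:drift}, $1\le\xi_0\le6$, so $1\le\|x_0\|\le7$. The bound on $r_n$ is \eqref{eq:rot}.

\ref{sh2} Take $I=\{1,2,\dots\}$, $\omega_j=2^{-j}$ and $\eta_j=\omega_j^q$, where $q=\theta/(1-\theta)$. Let $\Pi=\{y\in\G\mid|y^j|\le\eta_j\text{ for all }j\}$, and let $\bF=\Omega+N_\Pi$, where $N_\Pi$ is the normal cone operator. This operator is maximally monotone. Since $y_n\in\Pi$, we have $y_{n+1}=J_{\bF}y_n$. With $j$ chosen as in \ref{sh1}, \eqref{eq:rot} gives $r_n^2\ge4^{-j(1+q)}/\mathrm e$. As $1+q=1/(1-\theta)$, this is the required lower bound.

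It remains to check subregularity. If $\nu\in N_\Pi y$, then each $\nu^j$ is a nonnegative multiple of $y^j$. Hence $\scal\nu{\Omega y}=0$, and $d(0,\bF y)=\|\Omega y\|$ for $y\in\Pi$. In particular, $\zer\bF=\{0\}$. For $y\in\Pi$ and $k\in\N$, splitting the coordinates at $k$ gives
\[
\|y\|^2\le4^k\|\Omega y\|^2+\frac{4^{-kq}}{4^q-1}.
\]
If $0<\|\Omega y\|\le1$, choose $k$ with $2^k\le\|\Omega y\|^{\theta-1}<2^{k+1}$. Both terms are then bounded by a constant times $\|\Omega y\|^{2\theta}$. If $\|\Omega y\|>1$, such a bound on $\|y\|^2$ follows from the boundedness of $\Pi$.
\end{proof}

\begin{rem}
By Theorem~\ref{teo:sharp}\ref{sh1}--\ref{sh2}, the exponents in Theorem~\ref{teo:rates}\ref{rat1}--\ref{rat2} cannot be increased. Remark~\ref{rem:examples}\ref{rem:1d} shows the same for Theorem~\ref{teo:rates}\ref{rat4}. Summing the bound in Theorem~\ref{teo:sharp}\ref{sh3} over $N/2\le n<N$ shows that the second term of \eqref{eq:explicit} is attained up to a constant, including its dependence on $\rho$. Thus, in $\R^3$, each fixed problem with a metrically subregular solution has rate $o(1/n)$, while the optimal exponent for bounds in terms of $\kappa$, $\rho$ and $R$ is $3/4$.
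\end{rem}

\section{Particular cases}\label{sec:particular}

\subsection{Averaged fixed-point iterations}

With constant parameters in their usual open ranges, the exact proximal point, Douglas--Rachford, forward--backward and Condat--V\~u methods iterate an averaged operator, in a suitable metric. For such iterations the residuals are nonincreasing, which gives stronger conclusions.

\begin{cor}\label{cor:KM}
Let $T\colon\HH\to\HH$ be nonexpansive with a fixed point, and let $\mu\in\left]0,1\right[$ and $x_0\in\HH$. Set $x_{n+1}=(1-\mu)x_n+\mu Tx_n$, $r_n=\|x_n-Tx_n\|$ and $\bF=\Id-T$. Let $\bar x$ be the weak limit of $(x_n)_{n\in\N}$.
\begin{enumerate}
\item\label{km1} Theorems~\ref{teo:strong}, \ref{teo:linear} and~\ref{teo:rates} apply under their respective hypotheses on $\bF$, and $\min_{k\le n}r_k=r_n$. In particular, if $\bF$ is metrically subregular at one fixed point of $T$, then $x_n\to\bar x$ and $r_n=o(n^{-3/4})$.
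\item\label{km2} Suppose that $\bF$ is metrically subregular at $\bar x$ with constants $\kappa\ge1$ and $\rho$, and that $0<\varepsilon\le\rho\le R=\|x_0-\bar x\|$. Then $\|x_n-\bar x\|\le\varepsilon$ whenever
\[
n\ge K_\mu\left(\kappa^{4/3}\Big(\frac R\rho\Big)^2+\kappa^2\log\frac{2R}\varepsilon\right),
\]
where $K_\mu$ depends only on $\mu$.
\end{enumerate}
\end{cor}

\begin{proof}
\ref{km1} In Algorithm~\ref{alg:main}, take $\bA=0$, $\bC=\Id-T$, $\bP=\Id$, $\beta=1/2$, $\sigma=0$, $\bM_n=\Id/\mu-\bC$ and $\lambda_n=2/(2-\mu)$. Then $w_n=x_n-\mu\bC x_n$, $t_n^*=\bC x_n$ and $\delta_n=\mu(1-\mu/2)r_n^2$, so $x_{n+1}=w_n$. The residuals are nonincreasing because $\mu r_n=\|x_{n+1}-x_n\|$ and $(1-\mu)\Id+\mu T$ is nonexpansive.

\ref{km2} By \ref{km1}, $x_n\to\bar x$. Let $n_0$ be the first index with $x_{n_0}\in B(\bar x,\rho)$. If $n_0\ge2$, then \eqref{eq:twice} and subregularity give
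\[
\rho<\|x_{n_0-1}-\bar x\|\le r_{n_0-1}+2\kappa r_{n_0}\le3\kappa r_{n_0-1}.
\]
Hence $r_k\ge\rho/(3\kappa)$ for all $k<n_0$. Applying \eqref{eq:explicit} at $m=\lfloor n_0/2\rfloor$, we obtain
\[
\frac{m\rho^2}{9\kappa^2}\le KR^2\left(\exp\Big(-\frac m{K\kappa^2}\Big)+\frac R{\rho\sqrt m}\right).
\]
If the second term in parentheses is the larger one, then $m\lesssim\kappa^{4/3}(R/\rho)^2$. Otherwise $m\lesssim\kappa^2\log(2R/\rho)$.

From $n_0$ on, the iterates remain in $B(\bar x,\rho)$, so $d(x_{n+1},Z)^2\le(1-c/\kappa^2)\,d(x_n,Z)^2$. By \eqref{eq:twice},
\[
(\forall n\ge n_0)\quad\|x_n-\bar x\|\le2\rho\exp\Big(-\frac{c(n-n_0)}{2\kappa^2}\Big).
\]
Together with the bound on $n_0$, this proves the assertion.
\end{proof}

\subsection{Forward--backward--half-forward and Condat--V\~u methods with errors}

Let $A\colon\HH\to2^{\HH}$ be maximally monotone, let $C\colon\HH\to\HH$ be $\beta$-cocoercive, and let $\gamma>0$.

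First, let $D\colon\HH\to\HH$ be monotone and $\chi$-Lipschitz. Take
\[
\bA=A+D,\qquad\bC=C,\qquad\bP=\Id,\qquad\bM_n=\Id/\gamma-C-D.
\]
Then $\bM_n+\bC$ is Lipschitz and $(1/\gamma-\chi)$-strongly monotone. So the kernel condition of Assumption~\ref{as:main} holds if $\gamma(\chi+\sigma+1/(4\beta))<1$. Algorithm~\ref{alg:main} becomes the inexact projective forward--backward--half-forward method \cite[Algorithm~4.2]{MR26}. Theorems~\ref{teo:strong}, \ref{teo:linear} and~\ref{teo:rates} apply to it with $\bF=A+C+D$.

Second, let $\G$ be a real Hilbert space, let $B\colon\G\to2^{\G}$ be maximally monotone, and let $L\colon\HH\to\G$ be bounded and linear. Let $\gamma'>0$ satisfy $\gamma\gamma'\|L\|^2<1$. On $\HH\times\G$, take
\begin{equation}\label{eq:PD}
\begin{aligned}
\bA(x,u)&=(Ax+L^*u)\times(B^{-1}u-Lx),&\qquad\bC(x,u)&=(Cx,0),\\
\bS(x,u)&=\big(x-\gamma L^*u,\,-\gamma Lx+(\gamma/\gamma')u\big),&\bM_n&=\bS/\gamma-\bC.
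\end{aligned}
\end{equation}
By \cite[Proposition~4.7]{MR26}, $\bS\in\mathcal P(\HH\times\G)$, and $\bC$ is $\widehat\beta$-cocoercive with respect to $\bS$ for $\widehat\beta=\beta(1-\gamma\gamma'\|L\|^2)$. So the kernel condition holds with $\bP=\bS$ if $\gamma(\sigma+1/(4\widehat\beta))<1$. By Remark~\ref{rem:setting}\ref{rem:metric}, the same theorems apply to the resulting inexact projective Condat--V\~u method.

By Remark~\ref{rem:setting}\ref{rem:covers}, they also apply to the explicit methods \cite[Algorithms~4.4 and~4.11]{MR26}, under the step-size conditions of \cite[Theorems~4.5 and~4.12]{MR26}. These include the classical Tseng, Chambolle--Pock and Condat--V\~u iterations.

\section{Application to sparse recovery}\label{sec:app}

Theorem~\ref{teo:linear} reduces linear convergence to a local question. We illustrate this on an infinite-dimensional problem whose optimality system is locally polyhedral.

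\begin{pro}\label{pro:sparse}
Let $\G$ and $\G'$ be real Hilbert spaces, let $L\colon\ell^2\to\G$ and $T\colon\ell^2\to\G'$ be bounded and linear, and let $g\in\G$ and $f\in\G'$. Let $(\nu_j)_{j\in\N}$ converge weakly to $0$ in $\G$, and set $U=\{u\in\G\mid\scal{\nu_j}u\le1\text{ for all }j\}$. Consider
\[
\min_{x\in\ell^2}\ \|x\|_1+\frac12\|Tx-f\|^2+\sup_{u\in U}\scal{Lx-g}u.
\]
Assume that a primal--dual solution exists, that is, a zero of
\[
\bF(x,u)=\big(\partial\|\cdot\|_1(x)+T^*(Tx-f)+L^*u\big)\times\big(N_Uu+g-Lx\big).
\]
\end{pro}

If all $\nu_j$ vanish, the last term imposes the constraint $Lx=g$, as in basis pursuit. If $\G=\ell^2$ and the $\nu_j$ run through the signed unit vectors, it equals $\|Lx-g\|_1$. The operator $\bF$ has the form \eqref{eq:PD} with $A=\partial\|\cdot\|_1$, $C=T^*(T\,\cdot-f)$ and $B^{-1}=N_U+g$.

Without the last term, linear convergence of the forward--backward method is known \cite{BreL08,GRV20}. The next result treats primal--dual methods. It assumes no closed range, injectivity, uniqueness or strict complementarity.

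\begin{teo}\label{teo:sparse}
In Problem~\ref{pro:sparse}, $\bF$ is metrically subregular at each of its zeros. Consequently, under the step-size conditions of Section~\ref{sec:particular}, the exact and inexact Condat--V\~u methods converge strongly and R-linearly to a primal--dual solution from every starting point.
\end{teo}

\begin{proof}
Fix a zero $\bar z=(\bar x,\bar u)$, and write $p(x,u)=-T^*(Tx-f)-L^*u\in\ell^2$. The sets
\[
I=\{i\mid|p_i(\bar z)|>1/2\}\qquad\text{and}\qquad J=\{j\mid\scal{\nu_j}{\bar u}>1/2\}
\]
are finite. Since $p$ is continuous and $(\nu_j)_{j\in\N}$ is bounded, there is $\rho>0$ such that, for all $(x,u)\in B(\bar z,2\rho)$,
\begin{equation}\label{eq:slack}
|p_i(x,u)|\le3/4\quad(i\notin I),\qquad\scal{\nu_j}u\le3/4\quad(j\notin J).
\end{equation}

Let $X_0$ be the space of sequences supported in $I$. Let $\G_0$ be the span of $L(X_0)$, $g$ and $(\nu_j)_{j\in J}$, and let $U_0=\{u\in\G_0\mid\scal{\nu_j}u\le1\text{ for }j\in J\}$. On the finite-dimensional space $X_0\times\G_0$, define
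\[
\bF_0(x,u)=\big(\partial\|\cdot\|_1(x)-P_{X_0}p(x,u)\big)\times\big(N_{U_0}u+g-Lx\big),
\]
where the subdifferential is taken in $X_0$ and the normal cone in $\G_0$. The graph of $\bF_0$ is a finite union of polyhedra. By Robinson's theorem \cite{Rob81}, there are $\kappa>0$ and $\varepsilon>0$ such that, whenever $z^*\in\bF_0z$ and $\|z^*\|\le\varepsilon$, some zero of $\bF_0$ lies within $\kappa\|z^*\|$ of $z$.

By the definition of $\G_0$ and by \eqref{eq:slack}, every $(x,u)\in B(\bar z,2\rho)$ satisfies
\begin{equation}\label{eq:reduce}
P_{X_0}p(x,u)=P_{X_0}p(x,P_{\G_0}u)\qquad\text{and}\qquad N_Uu=N_{U_0}(P_{\G_0}u).
\end{equation}
Now let $z=(x,u)\in B(\bar z,\rho)$ and $z^*=(x^*,u^*)\in\bF z$, and suppose that $\|z^*\|<\varepsilon'=\min\{1/4,\varepsilon,\rho/\kappa\}$. The subgradient $x^*+p(z)$ of $\|\cdot\|_1$ at $x$ has coordinates of modulus less than $1$ outside $I$. Hence $x\in X_0$, and \eqref{eq:reduce} gives $(P_{X_0}x^*,u^*)\in\bF_0(x,P_{\G_0}u)$.

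Let $(x',u')$ be a zero of $\bF_0$ within $\kappa\|z^*\|$ of $(x,P_{\G_0}u)$. The point $z'=(x',u'+u-P_{\G_0}u)$ is within $\kappa\|z^*\|\le\rho$ of $z$, so it lies in $B(\bar z,2\rho)$. By \eqref{eq:slack} and \eqref{eq:reduce}, $z'$ is a zero of $\bF$. Thus $d(z,\zer\bF)\le\kappa\|z^*\|$.

If instead $\|z^*\|\ge\varepsilon'$, then $d(z,\zer\bF)\le\rho\le(\rho/\varepsilon')\|z^*\|$. This proves metric subregularity at $\bar z$. The last assertion follows from Theorem~\ref{teo:linear}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{as:main}, one regular solution makes every inexact warped resolvent iteration converge strongly. Pointwise metric subregularity therefore gives linear convergence in Hilbert spaces just as it does in finite dimension. One subregular solution also improves the residual rate of every run. The optimal best-iterate exponent is $1/(2-2\theta)$ up to the order $\theta=1/3$, and $3/4$ beyond it.

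Two questions are left open. We do not know whether the term $\kappa^{4/3}(R/\rho)^2$ in Corollary~\ref{cor:KM} is optimal. Also, for general inexact runs with $\theta>1/3$, Theorem~\ref{teo:rates} gives only $r_n=o(n^{-1/4})$ at the last iterate, and we have not determined the best exponent there.

\end{document}
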